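# A short proof of the regret bound for Bayesian optimisation under uncertain inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The uGP-UCB algorithm of Oliveira, Ott and Ramos optimises an unknown function when each query lands at a random location. Known proofs of its regret bound pass through a confidence ellipsoid in a Hilbert space, obtained from a multivariate or infinite-dimensional Gaussian mixture. We give a self-contained proof that needs neither the ellipsoid nor such a mixture. One Gram–Schmidt step shows that all prediction errors are controlled by a single number obeying an explicit recursion. One convolution of normal densities on the real line then bounds that number. The theorem is recovered in full, with explicit constants and simultaneously for all horizons. We also show that our range for the regularisation parameter cannot be enlarged.

## 1 Introduction

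Bayesian optimisation (BO) searches for the maximum of an expensive function by letting a Gaussian process (GP) model choose the queries. In physical systems, a query is rarely executed exactly. A robot sent to measure the soil at one point, for instance, takes its reading somewhere nearby. The sensible goal is then to find the target with the largest expected reading.

Oliveira et al. (2019) proposed the *uncertain-inputs Gaussian process upper confidence bound* (uGP-UCB) algorithm for this problem. Their main result, Theorem 5 of that paper, bounds its cumulative regret after $n$ rounds by

$$
\mathcal O\Big(\sqrt{n\hat\gamma_n}\,\big(b+\sqrt{\hat\gamma_n+\log(1/\delta)}\big)\Big)
$$

with probability at least $1-\delta$. Here $b$ bounds the norm of the objective, and $\hat\gamma_n$ is the maximum information gain. Their proof builds an isometry between two reproducing kernel Hilbert spaces (RKHSs), pulls the problem back to a third, and invokes the regret theorem of Chowdhury and Gopalan (2017), which carries most of the difficulty.

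This paper proves the result from first principles. We give each observation its own noise coordinate, which turns the GP posterior into an orthogonal projection. The squared length $W_t$ of the projection residual then controls the prediction error at every target (Lemma 1). Up to scaling and the information gained, each increment of $W_t$ is the logarithm of a ratio of two univariate normal densities, which yields a high-probability bound (Lemma 2). The usual optimism argument finishes the proof (Theorem 3).

## 2 Related work

The concentration step behind the theorem has several proofs, based on the method of mixtures (Robbins and Siegmund, 1970; Abbasi-Yadkori et al., 2011). Abbasi-Yadkori (2012) uses Gaussian measures on a Hilbert space. Chowdhury and Gopalan (2017) mix over both a GP and an auxiliary sequence. Whitehouse et al. (2023) simplify matters by truncating to finitely many coordinates, applying the finite-dimensional inequality and passing to a limit. Finite-dimensional projections also appear in the recent treatments of Janz (2026, Remark 3.1) and Oliveira (2026), who address more general noise.

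The closest work, and the simplest earlier route known to us for general kernels, is that of Flynn and Reeb (2025), building on Flynn et al. (2023). The confidence bound implied by our two lemmas is theirs, and our supermartingale is theirs written as a product. Our contribution is a shorter derivation, as the table shows.

| Step | Flynn and Reeb (2025) | This paper |
|---|---|---|
| Supermartingale property | Theorem on consistent, adaptively chosen mixtures on $\mathbb R^t$ | One conditional expectation |
| Evaluating the mixture | Gaussian integral in $t$ dimensions | Convolution of two univariate normals |
| Pointwise error bound | Complete a square for the covariance operator, maximise over the ellipsoid by duality, cancel quadratic forms | Cauchy–Schwarz and one Gram–Schmidt step |
| Sum of posterior variances | Separate elliptical potential lemma | The same Gram–Schmidt step |

The individual ingredients also have precedents. Our Cauchy–Schwarz step is the interpolation bound of Golomb and Weinberger (1959). Lahr et al. (2025, Lemma 1) obtain its noisy form through an optimisation problem, using the familiar device of absorbing noise into the kernel. Our recursion, once summed, is equivalent to the ridge regression identity of Zhdanov and Kalnishkan (2013). Dani et al. (2008) and Srinivas et al. (2010) already track the estimation error round by round, but with Freedman's inequality, which gives wider intervals. The final optimism argument follows them. Mixing one round at a time underlies sequential likelihood ratios (Kirschner et al., 2025; Clerico et al., 2025), and Neiswanger and Ramdas (2021) use related martingales for GPs. None of these results is assumed below.

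## 3 Problem formulation

An algorithm picks targets $x_t$ in a compact set $\mathcal S\subseteq\mathcal X\subseteq\mathbb R^d$. The query is executed at a random location $\tilde x_t\sim P^E_{x_t}$ and returns $y_t=f(\tilde x_t)+\zeta_t$. The expected outcome of a target and the *uncertain-inputs cumulative regret* are

$$
g(x):=\int f\,\mathrm dP^E_x,\qquad \hat R_n:=\sum_{t=1}^n\Big(\sup_{x\in\mathcal S}g(x)-g(x_t)\Big).
$$

**Distribution assumptions.** A random variable $\xi$ is $\sigma$-sub-Gaussian if $\mathbb E[e^{\alpha\xi}]\le e^{\alpha^2\sigma^2/2}$ for all $\alpha\in\mathbb R$. Let $(\mathfrak F_t)_{t\ge0}$ be a filtration for which $x_t$ is $\mathfrak F_{t-1}$-measurable and $\tilde x_t,\zeta_t$ are $\mathfrak F_t$-measurable. For given $\sigma_E>0$ and $\sigma_\zeta\ge0$, we assume:

1. Given $\mathfrak F_{t-1}$, the location $\tilde x_t$ has law $P^E_{x_t}$, and $f(\tilde x_t)-g(x_t)$ is $\sigma_E$-sub-Gaussian.
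2. Given $\mathfrak F_{t-1}$ and $\tilde x_t$, the noise $\zeta_t$ is $\sigma_\zeta$-sub-Gaussian.

This includes the conditionally independent noise of Oliveira et al. (2019). Put $\nu_t:=y_t-g(x_t)$ and $\sigma_\nu^2:=\sigma_E^2+\sigma_\zeta^2$. Averaging first over $\zeta_t$ and then over $\tilde x_t$ gives

$$
\mathbb E[e^{\alpha\nu_t}\mid\mathfrak F_{t-1}]\le e^{\alpha^2\sigma_\nu^2/2}\qquad(\alpha\in\mathbb R).\tag{1}
$$

**Regularity assumptions.** The kernel $k$ on $\mathcal X$ is continuous and positive semi-definite, with $k(x,x)\le1$. The objective lies in its RKHS $\mathcal H_k$, and $\|f\|\le b$.

## 4 The uGP-UCB algorithm

This section recalls the model and the query rule. As in the original theorem, the algorithm knows the query distributions and records each observation as the pair $(P^E_{x_t},y_t)$.

### 4.1 Gaussian process posteriors as projections

Every $h\in\mathcal H_k$ is continuous and satisfies $|h|\le\|h\|$ pointwise. By the Riesz theorem, the functional $h\mapsto\int h\,\mathrm dP^E_x$ is therefore represented by a vector $\psi_x\in\mathcal H_k$, the mean embedding of $P^E_x$. Thus

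$$
g(x)=\langle f,\psi_x\rangle,\qquad\|\psi_x\|\le1.\tag{2}
$$

The model's covariance between two targets is $\iint k\,\mathrm dP^E_x\,\mathrm dP^E_{x'}=\langle\psi_x,\psi_{x'}\rangle$. Write $\mathbf K_t=[\langle\psi_{x_i},\psi_{x_j}\rangle]_{i,j\le t}$, $\mathbf k_t(x)=[\langle\psi_x,\psi_{x_i}\rangle]_{i\le t}$ and $\mathbf y_t=[y_i]_{i\le t}$. For a regularisation parameter $\lambda>0$, the posterior mean, posterior variance and information gain are

$$
\begin{aligned}
\hat\mu_t(x)&=\mathbf k_t(x)^{\mathsf T}(\mathbf K_t+\lambda\mathbf I)^{-1}\mathbf y_t,\\
\hat\sigma_t^2(x)&=\|\psi_x\|^2-\mathbf k_t(x)^{\mathsf T}(\mathbf K_t+\lambda\mathbf I)^{-1}\mathbf k_t(x),\\
I_t&=\tfrac12\log\det(\mathbf I+\lambda^{-1}\mathbf K_t),
\end{aligned}
$$

with $\hat\mu_0=0$, $\hat\sigma_0(x)=\|\psi_x\|$ and $I_0=0$. The maximum information gain $\hat\gamma_n$ is the supremum of $I_n$ over $x_1,\dots,x_n\in\mathcal S$. As usual, repetitions are allowed, since the algorithm may revisit a target.

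Denote the prediction error and the posterior variance at the $t$-th target by

$$
a_t:=\hat\mu_{t-1}(x_t)-g(x_t),\qquad s_t:=\hat\sigma^2_{t-1}(x_t).
$$

Our analysis concerns the scalar sequence

$$
W_0:=\|f\|^2,\qquad W_t:=W_{t-1}+\frac{\nu_t^2}{\lambda}-\frac{(\nu_t-a_t)^2}{\lambda+s_t}.\tag{3}
$$

**Lemma 1 (Residual).** *For every $\lambda>0$ and every sequence of targets and observations, each $s_i$ lies in $[0,1]$. Moreover, for all $t\ge0$ and $x\in\mathcal S$,*

$$
\big(g(x)-\hat\mu_t(x)\big)^2\le W_t\,\hat\sigma_t^2(x),\tag{4}
$$

$$
I_t=\tfrac12\sum_{i=1}^t\log(1+s_i/\lambda).\tag{5}
$$

*Proof sketch.* Append the scaled noise values to $f$ as extra coordinates. The observations become exact inner products with this longer vector, and $W_t$ is the squared length of its unobserved part. Appendix A.1 gives the complete proof.

### 4.2 Upper confidence bound

Given $\delta\in(0,1)$, uGP-UCB selects

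$$
x_t\in\operatorname*{argmax}_{x\in\mathcal S}\ \hat\mu_{t-1}(x)+\beta_t\hat\sigma_{t-1}(x),\qquad
\beta_t:=b+\sigma_\nu\sqrt{2\big(I_{t-1}+1+\log(1/\delta)\big)}.\tag{6}
$$

As the definition of the algorithm requires, we take a maximiser to exist and to be chosen measurably.

## 5 Theoretical results

This section bounds the residual, deduces the regret bound, and then examines the role of $\lambda$. All proofs are given in full in the appendix.

### 5.1 Bounding the residual

Lemma 1 is deterministic. The noise assumptions enter only through the next result, which holds for any rule that chooses targets from the past.

**Lemma 2 (Residual growth).** *For every $\lambda>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
W_t\le\|f\|^2+\frac{2\sigma_\nu^2}{\lambda}\big(I_t+\log(1/\delta)\big)\qquad\text{for all }t\ge0.
$$

*Proof sketch.* Each round multiplies $\exp\big(\lambda W_t/(2\sigma_\nu^2)-I_t\big)$ by a ratio of two normal densities. By (1), this ratio has conditional mean at most one. See Appendix A.2.

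### 5.2 The regret of uGP-UCB

**Theorem 3 (uGP-UCB regret).** *Under the assumptions of Section 3, run (6) with any $\lambda\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, both of the following hold for all $n\ge1$:*

$$
\hat R_n\le\beta_n\sqrt{8(1+\lambda)\,nI_n},\tag{7}
$$

$$
\hat R_n\le6\sqrt{(1+\lambda)\,n\hat\gamma_n}\,\Big(b+\sigma_\nu\sqrt{\hat\gamma_n+\log(1/\delta)}\Big).\tag{8}
$$

*Proof sketch.* Lemma 2 gives $W_{t-1}\le\beta_t^2$. By (4) and (6), round $t$ then costs at most $2\beta_t\sqrt{s_t}$, and (5) bounds the sum of the $s_t$. See Appendix A.3.

Inequality (8) is Theorem 5 of Oliveira et al. (2019), with the same $\beta_t$ and an explicit constant. Their statement leaves $\lambda$ implicit, while their proof takes $\lambda=1+2/n$ for horizon $n$. That value lies in $[1,3]$, so it is covered with $6\sqrt{1+\lambda}\le12$. One may also take $\lambda=1$, which requires no knowledge of the horizon.

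The next result shows that the condition $\lambda\ge1$ gives up nothing, because the bound fails without it.

**Proposition 4.** *For every $\lambda\in(0,1)$, there are an integer $m$ and a problem satisfying Section 3, with $b=\sigma_\nu=1$ and $\hat\gamma_n=\frac12\log(1+n/\lambda)$, on which the rule (6) satisfies*

$$
\mathbb P\{\hat R_n\ge n-m\text{ for all }n\}>\delta
$$

*for all sufficiently small $\delta$.*

*Proof sketch.* With a linear kernel, an unlucky start sends the algorithm to a target that yields no information, and it stays there. See Appendix A.4.

For $\lambda<1$, replacing $\sigma_\nu$ by $\sigma_\nu/\sqrt\lambda$ in $\beta_t$ restores (7), with the same proof.

## 6 Conclusion

We derived the regret bound of uGP-UCB from one orthogonal projection and one scalar convolution. The query distributions enter only through (1) and (2). The argument therefore applies equally to ordinary kernel bandits, where $\psi_x=k(\cdot,x)$. Like the original theorem, it assumes that the query distributions are known. Extending it to distributions learnt during the run is a natural next step.

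## A Appendix

Sections A.1 to A.3 form the complete proof of Theorem 3. Section A.4 is not needed for it. We use one classical fact about martingales.

**Ville's inequality** (Ville, 1939). *If $(M_t)$ is a non-negative supermartingale with $M_0=1$, then $\mathbb P\{\exists t:M_t>1/\delta\}\le\delta$.*

Indeed, if $T$ is the first time that $M_t>1/\delta$, then $\mathbb P\{T\le n\}\le\delta\,\mathbb E[M_{\min(T,n)}]\le\delta$ for every $n$.

### A.1 Proof of Lemma 1

Work in $\mathcal H_k\oplus\ell^2$, and let $e_1,e_2,\dots$ be the standard basis of $\ell^2$. Define

$$
u_i:=\psi_{x_i}+\sqrt\lambda\,e_i,\qquad F_t:=f+\frac1{\sqrt\lambda}\sum_{i=1}^t\nu_ie_i.
$$

The Gram matrix of $u_1,\dots,u_t$ is $\mathbf K_t+\lambda\mathbf I$. For $i\le t$, we also have $\langle\psi_x,u_i\rangle=[\mathbf k_t(x)]_i$ and $\langle F_t,u_i\rangle=g(x_i)+\nu_i=y_i$.

Let $Q_t$ be the orthogonal projection onto $\{u_1,\dots,u_t\}^\perp$, with $Q_0$ the identity. By the normal equations, $Q_t\psi_x=\psi_x-\sum_{i\le t}c_iu_i$, where $\mathbf c=(\mathbf K_t+\lambda\mathbf I)^{-1}\mathbf k_t(x)$. Taking inner products with $\psi_x$ and with $F_t$ gives

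$$
\|Q_t\psi_x\|^2=\hat\sigma_t^2(x),\qquad\langle Q_tF_t,Q_t\psi_x\rangle=g(x)-\hat\mu_t(x).\tag{9}
$$

In particular, $0\le s_i\le1$ by (2). By Cauchy–Schwarz, (4) follows once we show that $\|Q_tF_t\|^2=W_t$.

This is clear for $t=0$. For $t\ge1$, the vector $e_t$ is orthogonal to $u_1,\dots,u_{t-1}$, to $\psi_{x_t}$ and to $F_{t-1}$. Hence both

$$
w_t:=Q_{t-1}u_t=Q_{t-1}\psi_{x_t}+\sqrt\lambda\,e_t
\qquad\text{and}\qquad
Q_{t-1}F_t=Q_{t-1}F_{t-1}+\frac{\nu_t}{\sqrt\lambda}\,e_t
$$

are sums of two orthogonal vectors. Applying (9) at time $t-1$, we get

$$
\|w_t\|^2=\lambda+s_t,\qquad\langle Q_{t-1}F_t,w_t\rangle=\nu_t-a_t.
$$

Now $Q_tF_t$ is $Q_{t-1}F_t$ with its component along $w_t$ removed. By Pythagoras,

$$
\|Q_tF_t\|^2=\|Q_{t-1}F_{t-1}\|^2+\frac{\nu_t^2}{\lambda}-\frac{(\nu_t-a_t)^2}{\lambda+s_t},
$$

which is the recursion (3).

Finally, the $w_i$ are the Gram–Schmidt orthogonalisation of the $u_i$. This change of basis is unit triangular and so preserves the Gram determinant. Therefore $\det(\mathbf K_t+\lambda\mathbf I)=\prod_{i\le t}(\lambda+s_i)$, which is (5). ∎

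### A.2 Proof of Lemma 2

Write $v:=\sigma_\nu^2>0$ and $v_t:=vs_t/\lambda$, and let $p_r$ be the centred normal density of variance $r$. Set

$$
M_t:=\exp\Big(\frac{\lambda(W_t-W_0)}{2v}-I_t\Big).
$$

Let $\pi_t$ be the normal law with mean $a_t$ and variance $v_t$, which is a point mass if $v_t=0$. Then

$$
\frac{M_t}{M_{t-1}}
=\frac{p_{v+v_t}(\nu_t-a_t)}{p_v(\nu_t)}
=\int\frac{p_v(\nu_t-\theta)}{p_v(\nu_t)}\,\pi_t(\mathrm d\theta)
=\int\exp\Big(\frac{\theta\nu_t}{v}-\frac{\theta^2}{2v}\Big)\,\pi_t(\mathrm d\theta).
$$

The first equality is (3) together with (5). The second holds because a sum of independent normal variables is normal.

Condition on $\mathfrak F_{t-1}$, which fixes $\pi_t$. Almost surely, the conditional law of $\nu_t$ satisfies (1) for all rational $\alpha$, and hence for all real $\alpha$ by Fatou's lemma. Taking $\alpha=\theta/v$, the last integrand has conditional mean at most one for every $\theta$. By Tonelli's theorem, $\mathbb E[M_t\mid\mathfrak F_{t-1}]\le M_{t-1}$.

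Since $M_0=1$, Ville's inequality shows that, with probability at least $1-\delta$, we have $M_t\le1/\delta$ for all $t$. Taking logarithms gives the claim. ∎

### A.3 Proof of Theorem 3

Work on the event of Lemma 2, and write $L:=\log(1/\delta)$. Since $\lambda\ge1$,

$$
W_{t-1}\le b^2+2\sigma_\nu^2(I_{t-1}+L)\le\beta_t^2.
$$

For any $x\in\mathcal S$, applying (4), then the rule (6), then (4) again gives

$$
g(x)\le\hat\mu_{t-1}(x)+\beta_t\hat\sigma_{t-1}(x)\le\hat\mu_{t-1}(x_t)+\beta_t\sqrt{s_t}\le g(x_t)+2\beta_t\sqrt{s_t}.
$$

As $0\le s_t\le1$, we have $\log(1+s_t/\lambda)\ge s_t/(\lambda+s_t)\ge s_t/(1+\lambda)$. So (5) gives $\sum_{t\le n}s_t\le2(1+\lambda)I_n$, and also shows that $\beta_t$ is non-decreasing. By Cauchy–Schwarz,

$$
\hat R_n\le2\beta_n\sqrt{n\textstyle\sum_{t\le n}s_t}\le\beta_n\sqrt{8(1+\lambda)\,nI_n},
$$

which is (7).

Since $I_{n-1}\le I_n\le\hat\gamma_n$, it only remains to absorb the additive $1$ in $\beta_n$. If $\hat\gamma_n\ge1$, then $\beta_n\le b+2\sigma_\nu\sqrt{\hat\gamma_n+L}$, and (8) follows from (7) because $2\sqrt8<6$. If $\hat\gamma_n<1$, repeating any target $x$ for $n$ rounds shows that $\frac12\log(1+n\|\psi_x\|^2/\lambda)\le\hat\gamma_n$. Hence $n\|\psi_x\|^2\le\lambda(e^{2\hat\gamma_n}-1)\le7\lambda\hat\gamma_n$. By (2),

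$$
\hat R_n\le2nb\sup_{x\in\mathcal S}\|\psi_x\|\le b\sqrt{28\lambda n\hat\gamma_n},
$$

which again implies (8). ∎

### A.4 Proof of Proposition 4

Choose $\tau\in(\lambda,1)$, and then an integer $m$ so large that $c:=\lambda(m+\lambda)/(m\tau)<1$. Take $\mathcal S=\mathcal X=[0,1]$, $k(x,x')=xx'$ and $f(x)=x$. Let $P^E_x$ be the point mass at $x$, and let the $\zeta_t$ be independent centred normal variables of variance $\tau$. The assumptions hold with $b=1$, $\sigma_\zeta^2=\tau$ and $\sigma_E^2=1-\tau$. Also $I_n=\frac12\log(1+\sum_{t\le n}x_t^2/\lambda)$, which gives the stated $\hat\gamma_n$.

Since $\psi_x=x\psi_1$, the function maximised in (6) is linear in $x$. If the first $j$ targets all equal $1$, its slope in round $j+1$ is

$$
U_j=\frac{j+Z_j}{j+\lambda}+B_j\sqrt{\frac{\lambda}{j+\lambda}},
$$

where $Z_j:=\sum_{i\le j}\zeta_i$ and $B_j:=1+\sqrt{\log(1+j/\lambda)+2+2\log(1/\delta)}$.

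Almost surely no $U_j$ vanishes. The algorithm therefore selects $1$ until the slope first becomes negative, and then selects $0$. As $\psi_0=0$, that query changes neither the posterior nor the information gain. So the algorithm selects $0$ forever, at regret $1$ per round. Consequently, on the event $\{U_m<0\}$, almost surely $\hat R_n\ge n-m$ for all $n$.

This event occurs exactly when the standard normal variable $Z_m/\sqrt{m\tau}$ falls below $-z$, where

$$
z:=\frac{m+B_m\sqrt{\lambda(m+\lambda)}}{\sqrt{m\tau}}.
$$

As $\delta\to0$, we have $z^2/2=(c+o(1))\log(1/\delta)$. The event thus has probability $e^{-(1+o(1))z^2/2}=\delta^{c+o(1)}$, which exceeds $\delta$ for all sufficiently small $\delta$. ∎
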